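\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\Gamma}
\newcommand{\e}{\varepsilon}
\newcommand{\ph}{\varphi}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Discontinuous nonlinear Kelvin-Voigt damping]{Sharp decay rates for strong solutions of the wave equation with discontinuous nonlinear Kelvin-Voigt damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the wave equation in a bounded domain of $\R^n$, $n\ge2$, with no friction and no source term. A nonlinear Kelvin-Voigt damping acts on the connected complement of a smooth interior region $A$, and its coefficient jumps across $\partial A$. The feedback is monotone, of order $m>0$ at the origin and of linear growth at infinity. Uniform stabilization always fails. On bounded sets of strong data the energy is $O(t^{-2m})$ for $m\le1$, $O(t^{-2})$ for $1\le m\le2$, and $O(t^{-2/(m-1)})$ for $m\ge2$. These rates are optimal for every $A$ if $m<1$ or $m\ge2$, and for an explicit convex $A$ if $1\le m<2$ and $n\ge3$. If $n=2$, $1<m<2$ and $A$ is convex with positive curvature, the exponent improves to $\min\{8m/(3m+1),2/(m-1)\}>2$, which is optimal in this class of domains. In that case a weaker, nonlinear feedback gives a strictly better rate than the linear one. The proofs rest on a boundary layer estimate, a non-concentration property of the normal derivative, random waves and Gaussian beams.
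\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Description of the problem}
Let $\Omega\subset\R^n$, $n\ge2$, be a smooth bounded domain. We consider
\begin{equation}\label{P}
\left\{\begin{array}{ll}
u_{tt}-\Delta u-\dv\big(a(x)g(\nabla u_t)\big)=0&\text{in }\Omega\times(0,\infty),\\
u=0&\text{on }\partial\Omega\times(0,\infty),\\
u(0)=u_0,\quad u_t(0)=u_1&\text{in }\Omega.
\end{array}\right.
\end{equation}
This describes an elastic body $A$ surrounded by a nonlinear viscoelastic material $\omega$.

\begin{asmp}\label{Aa}
$A$ is a domain with smooth boundary $\G$, $\overline A\subset\Omega$, and $\omega=\Omega\setminus\overline A$ is connected. The coefficient $a\in L^\infty(\Omega)$ satisfies $a=0$ in $A$ and $a\ge a_0>0$ in $\omega$.
\end{asmp}

\begin{asmp}\label{Ag}
The map $g:\R^n\to\R^n$ is continuous and monotone, $g(0)=0$, and there are $c,C>0$ such that $g(s)\cdot s\ge c|s|^2$ and $|g(s)|\le C|s|$ for $|s|\ge1$.
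\end{asmp}

\begin{asmp}\label{Am}
There are $m,c,C>0$ such that $g(s)\cdot s\ge c|s|^{m+1}$ and $|g(s)|\le C|s|^m$ for $|s|\le1$.
\end{asmp}

Examples are $g(s)=\min(1,|s|)^{m-1}s$ and the same law applied to each component of $s$. The energy is
\[
E_u(t)=\frac12\int_\Omega\big(|u_t|^2+|\nabla u|^2\big)\,dx .
\]
For $R>0$, let $\mathcal B_R$ be the set of strong data $(u_0,u_1)\in H^1_0(\Omega)\times H^1_0(\Omega)$ with
\[
\|\nabla u_1\|_{L^2(\Omega)}^2+\|\dv(\nabla u_0+ag(\nabla u_1))\|_{L^2(\Omega)}^2\le R^2 .
\]
The object of this paper is the decay rate
\[
\mathcal E_R(t)=\sup\{E_u(t):(u_0,u_1)\in\mathcal B_R\}.
\]

\subsection{Previous results and methodology}
For $g(s)=s$, stability depends on the regularity of $a$. The energy decays exponentially if $|\nabla a|\le C\sqrt a$ and the geometric control condition holds (Burq and Sun \cite{BS2}). A jump of $a$, by contrast, reflects high frequencies. For a string it destroys exponential decay \cite{LL}, and the energy of strong solutions is $O(t^{-4})$ \cite{LR}. In higher dimension, under geometric control, Burq \cite{B} obtained the energy decay $t^{-1}$. Burq and Sun \cite{BS1} improved it to $t^{-2}$ for piecewise smooth $a$, and showed that this is optimal when $A$ is a ball. Their theorem is the closest to ours. Its proof uses resolvent estimates for the linear generator.

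For nonlinear feedbacks, the standard route from an observability inequality to a decay rate is that of Lasiecka and Tataru \cite{LT}. Abstract results on non-uniform decay, based on estimates for an associated linear problem, are given in \cite{ABE,PS}. Localized nonlinear strong damping was studied by Tebou \cite{T}, and a nonlocal version with regular coefficient in \cite{CCR}. Ammari, Cavalcanti and Mansouri \cite{ACM} allow a nonlinear Kelvin-Voigt term with a discontinuous coefficient, together with a semilinear term. They obtain uniform decay after adding a friction $\eta(x)u_t$ on both sides of $\G$.

We ask what the nonlinear Kelvin-Voigt term achieves on its own. First, the friction in \cite{ACM} cannot be removed: under Assumptions \ref{Aa} and \ref{Ag} there is no uniform decay (Theorem \ref{Tno}). Under Assumptions \ref{Aa}--\ref{Am}, Theorems \ref{Tup} and \ref{Tlow} give the following rates. Here \emph{strictly convex} means convex with positive curvature, and $A_*$ is the strictly convex domain \eqref{Astar}.

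\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l}
range & bound on $\mathcal E_R(t)$ & matching lower bound\\ \hline
$0<m<1$ & $t^{-2m}$ & every $A$\\
$m=1$ & $t^{-2}$ & every $A$ if $n\ge3$; $A_*$ if $n=2$\\
$1<m<2$ & $t^{-2}$ & $A_*$, if $n\ge3$\\
$1<m<2$, $n=2$, $A$ strictly convex & $t^{-\min\{\frac{8m}{3m+1},\frac2{m-1}\}}$ & $A_*$\\
$m\ge2$ & $t^{-2/(m-1)}$ & every $A$
\end{tabular}
\end{center}

For $m=1$ the upper bound is the rate of \cite{BS1}. In the plane we show that it cannot be improved beyond $(t\log t)^{-2}$ for any $A$. Hence, for every strictly convex planar $A$, a feedback of order $m\in(1,2)$ has a strictly better rate than the linear one. This contrasts with the rates of \cite{LT,ACM}, which deteriorate as soon as $m\neq1$. We do not treat semilinear terms. For $1<m<2$ we do not determine the exact rate of every individual domain.

The exponents have a simple heuristic explanation. A strong solution of frequency $\lambda$ has stress of size $1/\lambda$, and this stress enters $\omega$ to a depth $1/\lambda$. A small stress $S$ dissipates the power $|S|^{1+1/m}$, which \emph{increases} with $m$. The wave therefore lives for a time $\lambda^{1/m}$, and this gives $t^{-2m}$. If $m>1$, the wave can reduce its losses by concentrating. A Gaussian pulse occupies a fraction $\lambda^{-(n+1)/2}$ of $\R\times\G$ and has stress $\lambda^{(n-3)/4}$. It reaches the linear range of $g$ exactly when $n\ge3$. Finally, low frequencies impose the classical rate $t^{-2/(m-1)}$.

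For the upper bounds we compare $u$ with a Dirichlet wave in $A$, and estimate the normal derivative of that wave by Lebesgue norms of the viscous stress. In the plane we prove that the normal derivative cannot concentrate on sets of measure $o(\lambda^{-3/2})$. This uses Galkowski's bound for the double layer operator \cite{G,GS}. The use of a bounded reproducing kernel to exclude concentration is familiar from \cite{DS,SZ}. For the lower bounds, monotonicity reduces the problem to the construction of linear waves in $A$. We use random sums of eigenfunctions, as in \cite{BL}, and pulses built from the classical Gaussian beam quasimodes of a stable periodic ray \cite{Ra}.

Section 2 recalls well-posedness and fixes the notation. Section 3 proves the upper bounds and Section 4 the lower bounds. The appendix states the linear results that we quote.

\section{Well-posedness of the problem}
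Let $\mathcal H=H^1_0(\Omega)\times L^2(\Omega)$, with $\|(u,v)\|_{\mathcal H}^2=\|\nabla u\|^2+\|v\|^2$. Norms without subscript are $L^2$ norms. Define
\[
\mathcal A(u,v)=\big(-v,\,-\dv(\nabla u+ag(\nabla v))\big)
\]
on the set $D(\mathcal A)$ of pairs in $H^1_0(\Omega)\times H^1_0(\Omega)$ for which the second component is in $L^2(\Omega)$. Then $\mathcal B_R=\{U_0\in D(\mathcal A):\|\mathcal AU_0\|_{\mathcal H}\le R\}$, and this set is bounded in $\mathcal H$. Put
\[
S=ag(\nabla u_t),\qquad \mathcal D(v)=\int_\omega ag(\nabla v)\cdot\nabla v\,dx .
\]
The next result is standard; compare \cite[Section 2]{ACM}.

\begin{thm}\label{Twp}
Let Assumptions \ref{Aa} and \ref{Ag} hold. For data in $\mathcal B_R$, problem \eqref{P} has a unique solution $U=(u,u_t)\in W^{1,\infty}(0,\infty;\mathcal H)$. It satisfies $U(t)\in\mathcal B_R$ for all $t\ge0$. For almost every $t$,
\begin{equation}\label{weak}
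\int_\Omega(u_{tt}v+\nabla u\cdot\nabla v)=-\int_\omega S\cdot\nabla v\quad\text{for all }v\in H^1_0(\Omega),
\end{equation}
and in particular $E_u'=-\mathcal D(u_t)$.
\end{thm}

\begin{proof}
The operator $\mathcal A$ is monotone. The map $v\mapsto v-\Delta v-\dv(ag(\nabla v))$ from $H^1_0$ to $H^{-1}$ is continuous, monotone and coercive, hence onto. So $I+\mathcal A$ is onto, and \cite[Theorem 3.1]{Br} applies.
\end{proof}

The constants in $\lesssim$ and $\asymp$ may depend on $\Omega,A,a,g,R$ and on parameters already fixed. They never depend on the solution or on time.

Under Assumption \ref{Am} we use the conjugate exponents
\[
p=m+1,\qquad q=1+1/m .
\]
We have
\begin{equation}\label{pw}
|s|^p+|g(s)|^q\lesssim g(s)\cdot s\quad(|s|\le1),\qquad
|s|^2+|g(s)|^2\lesssim g(s)\cdot s\quad(|s|\ge1).
\end{equation}
Consequently, for all $s\in\R^n$,
\begin{equation}\label{pw2}
|s|^p\lesssim g(s)\cdot s\ \text{ if }m\le1,\qquad
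|g(s)|^2+|g(s)|^q\lesssim g(s)\cdot s\ \text{ if }m\ge1 .
\end{equation}
By \eqref{pw} and H\"older's inequality, with $\mathcal D=\mathcal D(v)$,
\begin{equation}\label{L2}
\|\nabla v\|^2_{L^2(\omega)}\lesssim\mathcal D+\mathcal D^{\min(1,2/p)},\qquad
\|g(\nabla v)\|^2_{L^2(\omega)}\lesssim\mathcal D+\mathcal D^{\min(1,2/q)}.
\end{equation}

Let $\nu$ be the outer normal of $A$. Near $\G$ we use normal coordinates $(r,x)\in[0,r_0)\times\G$ in $\overline\omega$, with $r_0\le1$. We fix $\chi\in C_c^\infty([0,r_0))$ with $\chi(0)=1$. Since $\omega$ is connected, Poincar\'e's inequality holds in $\omega$ for functions vanishing on $\partial\Omega$.

We regard $H^1_0(A)$ as a subspace of $H^1_0(\Omega)$, and denote by $\Pi$ the orthogonal projection onto it. The function $v-\Pi v$ equals $v$ in $\omega$ and is harmonic in $A$. Hence
\begin{equation}\label{Pi}
\|v-\Pi v\|_{H^1(\Omega)}\lesssim\|\nabla v\|_{L^2(\omega)}.
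\end{equation}

A \emph{Dirichlet wave} is a finite energy solution of $y_{tt}=\Delta y$ in $\R\times A$ with $y=0$ on $\G$. Its conserved norm is given by $\|y\|_E^2=\|\nabla y(t)\|^2+\|y_t(t)\|^2$. We write $(e_k)$ for a real orthonormal basis of Dirichlet eigenfunctions of $A$, with $-\Delta e_k=\lambda_k^2e_k$ and $0<\lambda_1\le\lambda_2\le\cdots$.

\section{Polynomial decay for problem \eqref{P}}
Set
\[
\kappa(m)=\begin{cases}2m,&0<m\le1,\\ 2,&1\le m\le2,\\ 2/(m-1),&m\ge2,\end{cases}
\qquad
\kappa_2(m)=\min\Big\{\frac{8m}{3m+1},\frac2{m-1}\Big\}\quad(1<m<2).
\]
Note that $\kappa_2(m)>2$.

\begin{thm}\label{Tup}
Let Assumptions \ref{Aa}--\ref{Am} hold and let $R>0$.
\begin{enumerate}
\item[(i)] We have $\mathcal E_R(t)\lesssim(1+t)^{-\kappa(m)}$.
\item[(ii)] If $n=2$, $A$ is strictly convex and $1<m<2$, then $\mathcal E_R(t)\lesssim(1+t)^{-\kappa_2(m)}$.
\end{enumerate}
\end{thm}

The theorem follows from the observability inequality of Lemma \ref{Lobs}, for which we need three lemmas. Fix an even function $0\le\rho\in C_c^\infty(-1,1)$ of integral one, and let $\rho_\delta=\delta^{-1}\rho(\cdot/\delta)$. All convolutions are in time. We write $b'$ for the exponent conjugate to $b$.

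The first lemma links the normal derivative on the elastic side to the viscous stress.

\begin{lemma}\label{Ltrans}
Fix $L>4$. Let $u$ be as in Theorem \ref{Twp}, let $y$ be the Dirichlet wave with data $(\Pi u_0,\Pi u_1)$, and put
\[
\ph=\partial_\nu y,\qquad
X^2=\|\nabla u_1\|^2_{L^2(\omega)}+\int_0^L\|\nabla u_t\|^2_{L^2(\omega)}\,dt .
\]
Let $0<\delta\le1$ and let $\psi\in H^1(\R\times\G)$ be supported in $[2,L-2]\times\G$. Then there is a vector field $Z$ on $(0,L)\times\omega$ such that
\begin{gather}
\Big|\int_{\R\times\G}(\rho_\delta*\ph)\,\psi_t+\int_0^L\!\!\int_\omega S\cdot Z\Big|\lesssim X\|\psi\|_{H^1},\label{tr1}\\
\|Z\|_{L^b}\le C_b\,\delta^{-1/b'}\|\psi\|_{W^{1,b}}\qquad(1<b<\infty).\label{tr2}
\end{gather}
The constants do not depend on $\delta$.
\end{lemma}

\begin{proof}
Let $\psi^\delta=\rho_\delta*\psi$. In $A$, let $\Psi$ solve the wave equation with boundary value $\psi^\delta$ and zero Cauchy data at $t=L$. By Theorem \ref{Twave}(iii),
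\begin{equation}\label{PsiA}
\|\Psi_t(0)\|_{L^2(A)}+\|\partial_\nu\Psi\|_{L^2((0,L)\times\G)}\lesssim\|\psi\|_{H^1}.
\end{equation}
Extend $\Psi$ to $\omega$ by
\[
\Psi(t,r,x)=\chi(r)\,(\rho_r*\psi^\delta)(t,x).
\]
This extension vanishes near $t=0$ and $t=L$. All time derivatives of $\psi^\delta$ are in $H^1$, so $\Psi\in C^\infty([0,L];H^1_0(\Omega))$. We take $Z=\nabla\Psi_t$ in $\omega$.

We have $\partial_r(\rho_r*f)=-\tilde\rho_r*f_t$, where $\tilde\rho(t)=t\rho(t)$. Thus, for each $r$, in the norm of $L^b(\R\times\G)$,
\begin{equation}\label{layer}
\|\nabla\Psi(r)\|_{L^b}\lesssim\|\psi\|_{W^{1,b}},\qquad
\|\nabla\Psi_t(r)\|_{L^b}\lesssim(r+\delta)^{-1}\|\psi\|_{W^{1,b}}.
\end{equation}
In the second bound the additional derivative is put on the wider of the two mollifiers. Integration in $r$ gives \eqref{tr2}.

Next, $\Psi_{tt}=\chi\,\partial_rW$ in $\omega$, where $W(r)=\int_0^r\rho_s*\psi^\delta_{tt}\,ds$. The function $W(r)$ is obtained from $\psi^\delta_t$ by the Fourier multiplier $i\tau\int_0^r\hat\rho(s\tau)\,ds$, which is bounded by $\|\hat\rho\|_{L^1}$. Hence $\|W(r)\|_{L^2(\R\times\G)}\lesssim\|\psi\|_{H^1}$. Since $W(0)=0$, an integration by parts in $r$ yields
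\begin{equation}\label{inertia}
\Big|\int_0^L\!\!\int_\omega u_t\Psi_{tt}\Big|\lesssim X\|\psi\|_{H^1}.
\end{equation}

Now consider
\[
B(t)=\int_\Omega(u_t\Psi_t+\nabla u\cdot\nabla\Psi)-\int_A(y_t\Psi_t+\nabla y\cdot\nabla\Psi).
\]
By \eqref{weak} and Green's formula in $A$,
\[
B'=-\int_\omega S\cdot Z-\int_\G\ph\,\psi^\delta_t+\int_\G u_t\,\partial_\nu\Psi+\int_\omega(u_t\Psi_{tt}+\nabla u_t\cdot\nabla\Psi).
\]
Here $\partial_\nu\Psi$ is taken from $A$. Clearly $B(L)=0$. Since $\Psi(0),\Psi_t(0)\in H^1_0(A)$, we have $B(0)=\int_A(u_1-\Pi u_1)\Psi_t(0)$. This is $O(X\|\psi\|_{H^1})$ by \eqref{Pi} and \eqref{PsiA}. Integrate $B'$ over $(0,L)$, and use \eqref{PsiA}--\eqref{inertia} and the trace theorem in $\omega$. This proves \eqref{tr1}.
\end{proof}

The second lemma allows us to replace $\psi_t$ by a test function with no regularity.

\begin{lemma}\label{Ltest}
Let $\e>0$ be small, $J=[2,2+1/\e]$ and $h\in L^2(J\times\G)$. There is $\psi\in H^1(\R\times\G)$, supported in $J\times\G$, such that $\|\psi\|_{W^{1,b}}\le C_{b,\e}\|h\|_{L^b}$ for $1<b<\infty$, and
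\[
\Big|\int_{J\times\G}\partial_\nu y\,(\psi_t-h)\Big|\le C\e^{1/2}\|y\|_E\|h\|
\]
for every Dirichlet wave $y$. The constant $C$ does not depend on $\e$.
\end{lemma}

\begin{proof}
Let $\Lambda=(1-\Delta_\G)^{1/2}$. Solve $-w_{tt}+\e^2\Lambda^2w=h$ in $J\times\G$, with $w_t=0$ at the ends of $J$. Let $\psi=-w_t$, extended by zero. The $W^{1,b}$ bound is elliptic regularity. Moreover $\psi_t-h=-\e^2\Lambda^2w$, and
\[
\|w_{tt}\|^2+2\e^2\|\Lambda w_t\|^2+\e^4\|\Lambda^2w\|^2=\|h\|^2 .
\]
On any interval $I$, differentiating $\|\Lambda^{1/2}f(t)\|^2_{L^2(\G)}$ gives
\[
\sup_I\|\Lambda^{1/2}f(t)\|_{L^2(\G)}^2\le2\|\Lambda f\|\,\|f_t\|+|I|^{-1}\|\Lambda f\|^2,
\]
with norms in $L^2(I\times\G)$ on the right. For $f=\Lambda w$ and $I=J$ we get $\sup_J\|\Lambda^{3/2}w(t)\|\lesssim\e^{-3/2}\|h\|$.

By Theorem \ref{Twave}(ii), $\partial_\nu y=\zeta_t$ with $\|\Lambda\zeta\|_{L^2(J\times\G)}\lesssim\e^{-1/2}\|y\|_E$. The inequality above, on intervals of length $T_0$, gives $\sup_t\|\Lambda^{1/2}\zeta(t)\|\lesssim\|y\|_E$. Therefore both terms on the right of
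\[
\e^2\int_J(\zeta_t,\Lambda^2w)\,dt=\e^2\Big[(\Lambda^{1/2}\zeta,\Lambda^{3/2}w)\Big]_{\partial J}-\e^2\int_J(\Lambda\zeta,\Lambda w_t)\,dt
\]
are $O(\e^{1/2}\|y\|_E\|h\|)$.
\end{proof}

The third lemma is the source of the improvement in the plane. It says that boundary observability survives the removal of an arbitrary set of measure $c\lambda^{-3/2}$.

\begin{lemma}\label{Lconc}
Let $n=2$ and let $A$ be strictly convex. There are $T\ge T_0$ and $c>0$ with the following property. Let $\Sigma=I\times\G$ with $I$ an interval of length $T$, and let $y$ be a Dirichlet wave with $\|y_t\|_E\le\lambda\|y\|_E$. Then
\[
\|\partial_\nu y\|_{L^2(\Sigma\setminus F)}\ge c\|y\|_E
\quad\text{for every measurable }F\subset\Sigma\text{ with }|F|\le c\lambda^{-3/2}.
\]
\end{lemma}

\begin{proof}
Normalize $\|y\|_E=1$ and put $\ph=\partial_\nu y$. Suppose first that $y$ contains only frequencies $\lambda_k\le\mu$.

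Let $K_\tau$ be the operator of Theorem \ref{TGal}. By Green's representation formula, $e_k$ is the single layer potential of $\partial_\nu e_k$. The jump relation then gives $K_{\lambda_k}\partial_\nu e_k=\partial_\nu e_k$. With $d=|x-x'|$, the kernel of $K_\tau$ is
\[
-\frac i2\,\frac{(x-x')\cdot\nu(x)}{d^2}\,e^{i\tau d}\,G(\tau d),\qquad G(z)=ze^{-iz}H^{(1)}_1(z).
\]
The fraction is bounded because $\G$ is smooth. The expansions of the Hankel function at $0$ and $\infty$ give $|(z\partial_z)^jG(z)|\le C_j(1+z)^{1/2}$ for $z>0$.

Choose a smooth even cutoff $\beta(\tau)=\beta_0(\tau)\beta_1(\tau/\mu)$ which equals $1$ for $\lambda_1\le|\tau|\le\mu$ and is supported in $\lambda_1/2\le|\tau|\le2\mu$. Let $\mathcal K$ be the convolution in time with operator-valued symbol $\beta(\tau)K_{|\tau|}$. By Theorem \ref{TGal} and Plancherel's theorem, $\mathcal K$ is bounded on $L^2(\R\times\G)$ uniformly in $\mu$. Its kernel satisfies, uniformly in $\mu$,
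\[
|\mathcal K(t,x,x')|\lesssim\mu^{3/2},\qquad
|\mathcal K(t,x,x')|\lesssim t^{-2}\ \text{ if }|t|\ge2\operatorname{diam}A .
\]
The second bound follows from two integrations by parts in $\tau$, since $\tau^{-3/2}$ is integrable on $(\lambda_1/2,\infty)$. Also $\mathcal K\ph=\ph$, because $\ph$ is a finite combination of the functions $e^{\pm i\lambda_kt}\partial_\nu e_k$.

Let $I_0$ be the interval of length $T_0$ with the same centre as $I$, and let $\Sigma_0=I_0\times\G$. On $F\cap\Sigma_0$ write
\[
\ph=\mathcal K(1_{\Sigma\setminus F}\ph)+\mathcal K(1_F\ph)+\mathcal K(1_{\Sigma^c}\ph).
\]
Apply the three bounds on $\mathcal K$ to the three terms, in this order. With Theorem \ref{Twave}(i) we obtain, for large $T$ and with constants independent of $T$,
\[
1\lesssim\|\ph\|_{L^2(\Sigma_0)}\lesssim\|\ph\|_{L^2(\Sigma\setminus F)}+\mu^{3/2}|F|\,T^{1/2}+T^{-1}.
\]
Fix $T$ large. There is then $c_1>0$ such that $\|\ph\|_{L^2(\Sigma\setminus F)}\ge c_1$ whenever $|F|\le c_1\mu^{-3/2}$.

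In general, split $y$ at the frequency $\mu=M\lambda$. The high frequency part has norm at most $1/M$, so its normal derivative is $O(T^{1/2}/M)$ in $L^2(\Sigma)$. It suffices to fix $M$ large.
\end{proof}

\begin{lemma}\label{Lobs}
Let $\kappa$ be the exponent in case {\rm(i)} or {\rm(ii)} of Theorem \ref{Tup}, and assume the hypotheses of that case. There is $T_1>0$ such that all solutions with data in $\mathcal B_R$ satisfy
\[
E_u(t)^{1+1/\kappa}\lesssim E_u(t)-E_u(t+T_1),\qquad t\ge0 .
\]
\end{lemma}

\begin{proof}
Since $\mathcal B_R$ is invariant, we may take $t=0$. The number $\theta=\kappa/(1+\kappa)$ equals
\[
\frac2{q+1}\ \text{ in (i), }m\le1;\qquad
\min\Big\{\frac23,\frac2p\Big\}\ \text{ in (i), }m\ge1;\qquad
\min\Big\{\frac8{q+10},\frac2p\Big\}\ \text{ in (ii)}.
\]
In each case $\theta\le\min(1,2/p,2/q)$. Let $T=T_0$ in case (i), and let $T$ be given by Lemma \ref{Lconc} in case (ii). For a small $\e<1/T$, to be fixed below, put
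\[
L=4+1/\e,\qquad T_1=L+1,\qquad D=E_u(0)-E_u(T_1)\lesssim1 .
\]
We must show that $E_u(0)\lesssim D^\theta$. By \eqref{L2} and H\"older's inequality,
\begin{equation}\label{small}
\int_0^{T_1}\big(\|\nabla u_t\|_{L^2(\omega)}^2+\|S\|^2\big)\,dt\lesssim D^\theta .
\end{equation}

\emph{Step 1: the elastic part.} Let $t_0\in[0,1]$. Let $y$, $\ph$ and $X=X(t_0)$ be as in Lemma \ref{Ltrans} for the solution $u(t_0+\cdot)$, and put $\sigma=\sigma(t_0)=\|y\|_E$. We claim that
\begin{equation}\label{claim}
\sigma^2\lesssim X^2+D^\theta .
\end{equation}
We may assume $\sigma>0$. Since $\Delta\Pi u=\Delta u$ in $A$ and $U(t_0)\in\mathcal B_R$, we have $\|y_t\|_E\le R$. In particular $\sigma\le R/\lambda_1$. Take $\delta=c_0\sigma$, with $c_0=\min(\lambda_1,1/2)/R$. Then $\delta\le1$ and $\|y-\rho_\delta*y\|_E\le\delta R\le\sigma/2$. So the Dirichlet wave $y^\delta=\rho_\delta*y$ satisfies
\[
\sigma/2\le\|y^\delta\|_E\le\sigma,\qquad\|y^\delta_t\|_E\le\delta^{-1}\|y^\delta\|_E .
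\]

Let $\ph^\delta=\partial_\nu y^\delta$ and $\Sigma=[2,2+T]\times\G$. In case (i) let $F=\emptyset$. In case (ii) let $F$ be the subset of $\Sigma$ where $|\ph^\delta|>M\sigma\delta^{-3/4}$. By Chebyshev's inequality $|F|\lesssim M^{-2}\delta^{3/2}$, so Lemma \ref{Lconc} applies for a fixed large $M$. In both cases $h=\sigma^{-1}1_{\Sigma\setminus F}\ph^\delta$ satisfies
\[
\int\ph^\delta h\gtrsim\sigma,\qquad\|h\|\lesssim1 ,
\]
with constants independent of $\e$. In case (ii), interpolation between $L^2$ and $L^\infty$ also gives
\[
\|h\|_{L^p}\lesssim\delta^{-\frac34(1-\frac2p)}=\delta^{-\frac34(\frac2q-1)} .
\]
Let $\psi$ be given by Lemma \ref{Ltest}, and fix $\e$ so small that $\int\ph^\delta\psi_t\gtrsim\sigma$. Lemma \ref{Ltrans} gives
\[
\sigma\lesssim X+\Big|\int_0^L\!\!\int_\omega S(t_0+\cdot)\cdot Z\Big|,\qquad
\|Z\|_{L^b}\lesssim\sigma^{-1/b'}\|h\|_{L^b}.
\]

In case (i) with $m\le1$, split $S$ according to whether $|\nabla u_t|\le1$. By \eqref{pw} the two parts are $O(D^{1/q})$ in $L^q$ and $O(D^{1/2})$ in $L^2$. As $p\le2$, we obtain $\sigma\lesssim X+(D/\sigma)^{1/q}+(D/\sigma)^{1/2}$. Hence $\sigma^2\lesssim X^2+D^{2/(q+1)}$.

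In case (i) with $m\ge1$, \eqref{pw2} gives $\|S\|_{L^2}\lesssim D^{1/2}$. Hence $\sigma\lesssim X+(D/\sigma)^{1/2}$, and $\sigma^2\lesssim X^2+D^{2/3}$.

In case (ii), \eqref{pw2} gives $\|S\|_{L^q}\lesssim D^{1/q}$. Hence $\sigma\lesssim X+D^{1/q}\sigma^{\frac34-\frac5{2q}}$, and $\sigma^2\lesssim X^2+D^{8/(q+10)}$.

This proves \eqref{claim}. By \eqref{small} it follows that $\int_0^1\sigma(t)^2\,dt\lesssim D^\theta$.

\emph{Step 2: the remaining energy.} Let $z=u-\Pi u$. By \eqref{Pi}, \eqref{small} and Step 1,
\[
\int_0^1\big(\|z_t\|^2+\|u_t\|^2+\|\nabla\Pi u\|^2\big)\,dt\lesssim D^\theta .
\]
Fix $0\neq\vartheta\in C_c^\infty(0,1)$ and take $v=\vartheta^2z$ in \eqref{weak}. Since $\int_\Omega\nabla u\cdot\nabla z=\|\nabla z\|^2$, we get
\[
\int_0^1\vartheta^2\|\nabla z\|^2\,dt=\int_0^1\!\!\int_\Omega\big(2\vartheta\vartheta'u_tz+\vartheta^2u_tz_t-\vartheta^2S\cdot\nabla z\big).
\]
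By the inequalities of Young and Poincar\'e, the left side is $O(D^\theta)$. Thus $\int\vartheta^2E_u\,dt\lesssim D^\theta$. As $E_u$ is nonincreasing, $E_u(0)\le E_u(1)+D\lesssim D^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tup}]
By Lemma \ref{Lobs}, the numbers $E_j=E_u(jT_1)$ satisfy $E_{j+1}\le E_j-cE_j^{1+1/\kappa}$. As long as $E_{j+1}>0$, convexity of $x\mapsto x^{-1/\kappa}$ gives $E_{j+1}^{-1/\kappa}\ge E_j^{-1/\kappa}+c/\kappa$. Hence $E_j\lesssim(1+j)^{-\kappa}$, uniformly on $\mathcal B_R$. The monotonicity of the energy completes the proof.
\end{proof}

\section{Optimality of the decay rates}
Write $x''=(x_3,\dots,x_n)$, this variable being absent if $n=2$, and define
\begin{equation}\label{Astar}
A_*=\Big\{x\in\R^n:\sqrt{1+x_1^2}+\sqrt{1+x_2^2}+\frac{|x''|^2}{2\sqrt2}<2\sqrt2\Big\}.
\end{equation}
The defining function has positive definite Hessian, so $A_*$ is strictly convex.

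\begin{thm}\label{Tlow}
Let Assumptions \ref{Aa}--\ref{Am} hold and let $R>0$. For $t\ge2$:
\begin{enumerate}
\item[(i)] If $m>1$, then $\mathcal E_R(t)\gtrsim t^{-2/(m-1)}$.
\item[(ii)] If $m\le1$ and $(n,m)\ne(2,1)$, then $\mathcal E_R(t)\gtrsim t^{-2m}$. If $(n,m)=(2,1)$, then $\mathcal E_R(t)\gtrsim(t\log t)^{-2}$.
\item[(iii)] Let $A=A_*$ and $1\le m\le2$. Then $\mathcal E_R(t)\gtrsim t^{-2}$ if $n\ge3$, and $\mathcal E_R(t)\gtrsim t^{-8m/(3m+1)}$ if $n=2$.
\end{enumerate}
\end{thm}

\begin{thm}\label{Tno}
Let Assumptions \ref{Aa} and \ref{Ag} hold. For all $T,E_0>0$, the supremum of $E_u(T)$ over the strong solutions with $E_u(0)=E_0$ equals $E_0$.
\end{thm}

We begin with a comparison principle. For a function $\ph$ on $\G$, let
\[
\mathcal N(\ph)=\sup_{v\in H^1_0(\Omega)}\Big\{\Big|\int_\G\ph v\Big|-\mathcal D(v)\Big\}\ge0 .
\]

\begin{lemma}\label{Lcomp}
Let $y\in C^\infty(\R\times\overline A)$ vanish on $\G$ and at $t=0$, and let $f=y_{tt}-\Delta y$ in $A$. Extend $y$ by zero and put $Y=(y,y_t)$. Then $Y(0)\in D(\mathcal A)$ and $\|\mathcal AY(0)\|_{\mathcal H}=\|\nabla y_t(0)\|$. The solution $U$ of \eqref{P} with data $Y(0)$ satisfies
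\[
\sup_{[0,T]}\|U-Y\|_{\mathcal H}\le\Big(2\int_0^T\mathcal N(\partial_\nu y)\,dt\Big)^{1/2}+2\int_0^T\|f\|\,dt .
\]
\end{lemma}

\begin{proof}
The first assertions hold because $y(0)=0$ and $ag(\nabla y_t(0))=0$. For $v\in H^1_0(\Omega)$,
\[
\int_\Omega(y_{tt}v+\nabla y\cdot\nabla v)=\int_Afv+\int_\G\partial_\nu y\,v .
\]
Subtract this from \eqref{weak} and take $v=u_t-y_t$. Since $y_t=0$ in $\overline\omega$,
\[
\frac12\frac d{dt}\|U-Y\|_{\mathcal H}^2=-\mathcal D(u_t)-\int_\G\partial_\nu y\,u_t-\int_Af(u_t-y_t)
\le\mathcal N(\partial_\nu y)+\|f\|\,\|U-Y\|_{\mathcal H}.
\]
Integration in time gives the result.
\end{proof}

The next lemma provides, in every domain, waves that exert a small force on $\omega$.

\begin{lemma}\label{Lrand}
Let $2\le b<\infty$ and $T,\e>0$, and let $\lambda$ be large. There are a Dirichlet wave $y\in C^\infty(\R\times\overline A)$ and a function $H(t)\ge0$ such that $y(0)=0$, $\|y\|_E=\e$, $\|\nabla y_t(0)\|\le\e\lambda$, and
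\[
\Big|\int_\G\partial_\nu y(t)\,v\Big|\lesssim H(t)\|\nabla v\|_{L^{b'}(\omega)}\quad(v\in H^1_0(\Omega)),\qquad
\int_0^TH^b\,dt\lesssim\frac{T\e^b\ell}{\lambda}.
\]
Here $\ell=\log\lambda$ if $n=b=2$, and $\ell=1$ otherwise. The constants do not depend on $T,\e,\lambda$.
\end{lemma}

\begin{proof}
Let $P_r=e^{r^2\Delta_\G}$. For smooth $\ph$,
\[
\int_\G\ph v=-\int_0^{r_0}\frac d{dr}\Big(\chi(r)\int_\G P_r\ph\;v(r,\cdot)\Big)dr .
\]
Use $\partial_rP_r=2r\Delta_\G P_r$ and integrate by parts on $\G$. By \eqref{heat} and Poincar\'e's inequality,
\begin{equation}\label{besov}
\Big|\int_\G\ph v\Big|\lesssim\Big(\int_0^1\|P_r\ph\|_{L^b(\G)}^b\,dr\Big)^{1/b}\|\nabla v\|_{L^{b'}(\omega)} .
\end{equation}

All sums below run over the indices with $\lambda/2<\lambda_k\le\lambda$. By Weyl's law their number is $K\asymp\lambda^n$. Let $w=\sum c_ke_k/\lambda_k$ with $\sum c_k^2=1$. Elliptic regularity gives $\|w\|_{H^j(A)}\lesssim\lambda^{j-1}$ for every $j\geq0$. The Gagliardo-Nirenberg and trace inequalities then give
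\[
\|\partial_\nu w\|_{L^\infty(\G)}^2\lesssim\lambda^n,\qquad\|\partial_\nu w\|^2_{L^2(\G)}\lesssim\|w\|_{H^1}\|w\|_{H^2}\lesssim\lambda .
\]
Apply $P_r$, use \eqref{heat}, and take the supremum over $(c_k)$. We find
\begin{equation}\label{weyl}
\sum\lambda_k^{-2}|P_r\partial_\nu e_k(x)|^2\lesssim\lambda^n(1+\lambda r)^{1-n},\qquad x\in\G,\ 0<r\le1 .
\end{equation}

Now let $y=\e K^{-1/2}\sum\pm\lambda_k^{-1}\sin(\lambda_kt)\,e_k$, with independent random signs. Let $H(t)$ be the first factor on the right of \eqref{besov}, for $\ph=\partial_\nu y(t)$. By Khintchine's inequality and \eqref{weyl},
\[
\mathbb E\int_0^TH^b\,dt\lesssim T\e^b\int_0^1(1+\lambda r)^{-(n-1)b/2}\,dr\lesssim T\e^b\ell/\lambda .
\]
Some choice of signs therefore has the required properties.
\end{proof}

In $A_*$ we use quasimodes carried by the square with vertices $(\pm1,\pm1,0)$. Their frequencies form an exact arithmetic progression, which will keep a pulse concentrated for a long time.

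\begin{lemma}\label{Lbeam}
Let $A=A_*$. There are $\mu_0\in\R$ and, for large integers $k$, real functions $w_k\in C^\infty(\overline A)$ vanishing on $\G$ such that, with $\mu_k=\pi k+\mu_0$,
\begin{equation}\label{qm}
\|w_k\|\asymp k^{-(n-1)/4},\qquad k^{-1}\|\nabla w_k\|+\|(\Delta+\mu_k^2)w_k\|\lesssim\|w_k\| .
\end{equation}
Moreover, $\partial_\nu w_k$ is the real part of a sum of eight terms $(\mu_k\alpha_1+\alpha_2)e^{i\mu_k\Phi}$, with $\alpha_1,\alpha_2,\Phi$ smooth and independent of $k$. In each term, $\alpha_1$ and $\alpha_2$ are supported in a neighbourhood of a point $P\in\G$ on which $\im\Phi\gtrsim|x-P|^2$ and $\nabla_\G\Phi\ne0$.
\end{lemma}

\begin{proof}
The rotation $\mathcal R(x_1,x_2,x'')=(-x_2,x_1,x'')$ preserves $A_*$ and maps $P_-$ to $P_+$, where $P_\pm=(\pm1,-1,0)\in\G$. Near the segment $[P_-,P_+]$ we use the coordinates $s=x_1$ and $\xi=(\xi_1,\xi'')=(x_2+1,x'')$. Put $z=s-i$. For complex homogeneous polynomials $Q_1,Q_3$ in $\xi$, of degrees $1$ and $3$, set
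\[
\Phi=s+\frac{|\xi|^2}{2z}+\frac{Q_3}{z^3},\qquad
\alpha=z^{-(n-1)/2}\Big(1+\frac{Q_1}z+\frac{\Delta Q_3}{2z^2}\Big).
\]
Direct differentiation, with Euler's identity $\xi\cdot\nabla Q_j=jQ_j$, gives for small $\xi$
\begin{equation}\label{eik}
\nabla\Phi\cdot\nabla\Phi=1+O(|\xi|^4),\qquad2\nabla\Phi\cdot\nabla\alpha+\alpha\Delta\Phi=O(|\xi|^2),\qquad\im\Phi\asymp|\xi|^2 .
\end{equation}

By Taylor expansion of \eqref{Astar}, near $P_\pm$ the surface $\G$ is the graph $s=\pm s_0(\xi)$, where
\[
s_0(\xi)=1+\xi_1-\tfrac12|\xi|^2+O(|\xi|^3).
\]
Let $x\in\G$ have coordinates $(-s_0(\xi),\xi)$. Then $\mathcal Rx$ has coordinates $(1-\xi_1,\ \xi^*+O(|\xi|^2))$, where $\xi^*=(-\xi_1,\xi'')$. Hence
\[
\Phi(x)=-1-\xi_1+\tfrac{1+i}4|\xi|^2+O(|\xi|^3),\qquad
\Phi(\mathcal Rx)=1-\xi_1+\tfrac{1+i}4|\xi|^2+O(|\xi|^3).
\]
In particular $\nabla_\G\Phi(P_\pm)\neq0$.

Let $z_\pm=\pm1-i$, so that $z_-=-iz_+$. Since $|z_+|=|z_-|$, we have $\alpha(P_+)=e^{i\gamma}\alpha(P_-)$ with $\gamma$ real. For $j=1,3$ the map
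\[
Q_j\longmapsto z_+^{-j}Q_j(\xi^*)-z_-^{-j}Q_j(\xi)
\]
multiplies each monomial by $\pm z_+^{-j}-z_-^{-j}\ne0$, so it is invertible. We can thus choose $Q_3$, and then $Q_1$, so that the relations
\begin{equation}\label{match}
\Phi(\mathcal Rx)=\Phi(x)+2,\qquad\alpha(\mathcal Rx)=e^{i\gamma}\alpha(x)\qquad(x\in\G\text{ near }P_-)
\end{equation}
hold up to errors $O(|\xi|^4)$ and $O(|\xi|^2)$ respectively.

Multiply $\alpha$ by a cutoff in $\xi$ with small support, equal to $1$ near $0$. Let $\vartheta(s)$ be smooth, with $\vartheta=0$ for $s\le-1/2$ and $\vartheta=1$ for $s\ge1/2$. Express the two errors in \eqref{match} as functions of the $\xi$ coordinate of $\mathcal Rx$, multiply them by $\vartheta(s)$, and subtract them from $\Phi$ and $\alpha$. This makes \eqref{match} exact and preserves \eqref{eik}. The amplitude is still supported in a thin tube around the segment.

Let $\mu_0=(\pi-\gamma)/2$ and
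\[
w_k=\re\sum_{j=0}^3(\alpha e^{i\mu_k\Phi})\circ\mathcal R^{-j}.
\]
Since $e^{i(2\mu_k+\gamma)}=-1$, the two beams meeting at each vertex cancel on $\G$ by \eqref{match}. So $w_k=0$ on $\G$, and $\partial_\nu w_k$ has the stated form. By \eqref{eik},
\[
|(\Delta+\mu_k^2)(\alpha e^{i\mu_k\Phi})|\lesssim(k^2|\xi|^4+k|\xi|^2+1)e^{-ck|\xi|^2}.
\]
Gaussian integration gives the upper bounds in \eqref{qm}. Near the middle of the segment only one beam is present, and there
\[
2w_k^2=|\alpha|^2e^{-2\mu_k\im\Phi}+\re(\alpha^2e^{2i\mu_k\Phi}).
\]
An integration by parts in $s$ shows that the integral of the last term is of lower order. This gives the lower bound on $\|w_k\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tlow}]
Since $\mathcal E_R$ is nonincreasing, it suffices to consider large times.

(i) Let $w$ be a normalized Dirichlet eigenfunction of $\Omega$ with eigenvalue $\mu^2$. Let $y=\e\cos(\mu t)w$ and $Y=(y,y_t)$. For small $\e$ we have $Y(0)\in\mathcal B_R$. Let $U$ be the solution with these data. By \eqref{weak}, \eqref{pw2} and Young's inequality,
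\[
\frac12\frac d{dt}\|U-Y\|_{\mathcal H}^2=\int_\omega S\cdot(\nabla y_t-\nabla u_t)\le C\int_\omega|\nabla y_t|^p\lesssim\e^{m+1}.
\]
Since $\|Y\|_{\mathcal H}=\mu\e$, we get $E_u(T)\gtrsim\e^2$ at the time $T=c\e^{1-m}$, for a small fixed $c$. This proves (i).

(ii) Apply Lemma \ref{Lrand} with $b=q$ and $\e=R/\lambda$. By \eqref{pw2} and Young's inequality, $\mathcal N(\partial_\nu y)\lesssim H^q$. Lemma \ref{Lcomp} gives a solution with data in $\mathcal B_R$ and
\[
\sup_{[0,T]}\|U-Y\|_{\mathcal H}^2\lesssim T\e^q\ell/\lambda\lesssim\e^2\,T\ell\lambda^{-1/m}.
\]
Hence $E_u(T)\gtrsim\lambda^{-2}$ for $T=c\lambda^{1/m}/\ell$. This proves (ii).

(iii) Fix a real function $0\ne\beta\in C_c^\infty(1,2)$. For large $N$ let
\[
y=\e N^{(n-3)/4}\sum_k\beta(k/N)\,\frac{\sin(\mu_kt)}{\mu_k}\,w_k,\qquad f=y_{tt}-\Delta y .
\]
By \eqref{qm} and Theorem \ref{TIng}, on every interval $I$ of length $4$,
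\begin{equation}\label{pulse}
\int_I\|y_t\|^2\asymp\e^2,\qquad\int_I\|Y_t\|_{\mathcal H}^2\lesssim N^2\e^2,\qquad\int_I\big(N^2\|f\|^2+\|f_t\|^2\big)\lesssim\e^2 .
\end{equation}
The energy inequality for $y_t$ on $[0,4]$ then gives $\|\nabla y_t(0)\|\lesssim N\e$. We take $\e=c_1/N$, with $c_1$ so small that $Y(0)\in\mathcal B_R$.

We now estimate $\mathcal N(\ph)$ for $\ph=\partial_\nu y$. For each of the eight terms in Lemma \ref{Lbeam}, choose a complex tangent vector field $V$ with $V\cdot\nabla_\G\Phi=1$. Then
\[
i\mu_k\alpha_je^{i\mu_k\Phi}=\dv_\G(\alpha_jVe^{i\mu_k\Phi})-\dv_\G(\alpha_jV)\,e^{i\mu_k\Phi}.
\]
It follows that
\begin{equation}\label{divform}
\ph=N^{-1}(\dv_\G W_1+W_0),
\end{equation}
where $\ph$, $W_0$ and $W_1$ are real parts of sums of a bounded number of expressions
\[
\e N^{(n-3)/4}\,\tilde\alpha(x)\sum_k\beta_N(k/N)\,e^{i\mu_k(\Phi(x)\pm t)} .
\]
Here $\tilde\alpha$ is smooth, and $\beta_N$ stays in a bounded subset of $C_c^\infty(1,2)$. Since $\mu_k=\pi k+\mu_0$, two summations by parts bound such an expression by
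\[
C\e N^{(n+1)/4}e^{-cN|x-P|^2}\big(1+N\operatorname{dist}(\re\Phi(x)\pm t,2\mathbb Z)\big)^{-2}.
\]
Thus $\Theta=|\ph|+|W_0|+|W_1|$ satisfies
\begin{equation}\label{Theta}
\int_I\int_\G\Theta^b\lesssim\e^bN^{(n+1)(b-2)/4},\qquad1\le b\le2 .
\end{equation}

For $v\in H^1_0(\Omega)$ write $v(0,x)=v(r,x)-\int_0^r\partial_rv$, and average over $0<r<1/N$. Using \eqref{divform} in the term containing $v(r,x)$, we get
\[
\Big|\int_\G\ph v\Big|\lesssim\int_0^{1/N}\!\!\int_\G\Theta\,(|\nabla v|+|v|)
\lesssim\int_0^{1/N}\!\!\int_\G\Theta|\nabla v|+N^{-1}\|\Theta\|_{L^2(\G)}\|\nabla v\|_{L^2(\omega)} .
\]
Apply Young's inequality, with \eqref{pw} in the first term and \eqref{L2} in the second. This gives
\[
\mathcal N(\ph)\lesssim N^{-1}\int_\G(\Theta^2+\Theta^q)+\big(N^{-1}\|\Theta\|_{L^2(\G)}\big)^q .
\]
Recall that $\e\asymp1/N$ and $3/2\le q\le2$. By \eqref{Theta},
\[
\int_I\mathcal N(\ph)\,dt\lesssim\e^2\big(N^{-1}+N^{-1+(2-q)(3-n)/4}+N^{2-2q}\big)\lesssim\e^2N^{-\tau},
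\]
where $\tau=1$ if $n\ge3$, and $\tau=(q+2)/4\le1$ if $n=2$.

Let $T=cN^\tau$ with $c\le1$. For large $N$, Lemma \ref{Lcomp} and \eqref{pulse} give $\|U-Y\|_{\mathcal H}\lesssim c^{1/2}\e$ on $[0,T+4]$. By \eqref{pulse} there is $t\in[T,T+4]$ with $\|Y(t)\|_{\mathcal H}\gtrsim\e$. For a small fixed $c$ we conclude that
\[
E_u(T)\ge E_u(t)\gtrsim N^{-2}\asymp T^{-2/\tau}.
\]
For $n=2$ we have $2/\tau=8m/(3m+1)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tno}]
Apply Lemma \ref{Lrand} with $b=2$ and $\e^2=2E_0$. Assumption \ref{Ag} gives $\|\nabla v\|^2_{L^2(\omega)}\lesssim1+\mathcal D(v)$, so $\mathcal N(\partial_\nu y)\lesssim H+H^2$. Hence $\int_0^T\mathcal N(\partial_\nu y)\,dt\to0$ as $\lambda\to\infty$. By Lemma \ref{Lcomp}, $E_u(T)\to E_0$.
\end{proof}

\begin{remark}\rm
The set $\mathcal B_R$ depends on $g$. However, the data used in Theorem \ref{Tlow}(ii) and (iii) have the form $(0,u_1)$, with $u_1\in H^1_0(A)$ and $\|\nabla u_1\|\le R$. Such data belong to $\mathcal B_R$ for every $g$. For strictly convex planar $A$, the advantage of the feedbacks of order $1<m<2$ over the linear one therefore holds on one and the same set of initial data.
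\end{remark}

\section{Appendix: Background on linear waves}
We state here the known results used above.

\begin{thm}[Lions \cite{L}; Lasiecka, Lions and Triggiani \cite{LLT}]\label{Twave}
Let $A$ be a smooth bounded domain. There is $T_0>0$ such that {\rm(i)} and {\rm(ii)} hold for all Dirichlet waves $y$ and all intervals $I$ with $|I|\ge T_0$, with constants depending only on $A$.
\begin{enumerate}
\item[(i)] $\|\partial_\nu y\|^2_{L^2(I\times\G)}\asymp|I|\,\|y\|_E^2$.
\item[(ii)] Let $\tilde y$ be the Dirichlet wave with $\tilde y_t=y$; its data lie in $(H^2\cap H^1_0)\times H^1_0$. Then $\zeta=\partial_\nu\tilde y$ satisfies $\|\zeta\|^2_{H^1(I\times\G)}\lesssim|I|\,\|y\|_E^2$.
\item[(iii)] Let $\psi\in H^1((0,L)\times\G)$ vanish at $t=L$. Let $\Psi$ solve the wave equation in $(0,L)\times A$, with boundary value $\psi$ and zero Cauchy data at $t=L$. Then $(\Psi,\Psi_t)\in C([0,L];H^1(A)\times L^2(A))$ and $\partial_\nu\Psi\in L^2((0,L)\times\G)$, with norms at most $C_L\|\psi\|_{H^1}$.
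\end{enumerate}
\end{thm}

\begin{thm}[Galkowski \cite{G}; see {\cite[Theorems 1.5(c) and 2.10(c)]{GS}}]\label{TGal}
Let $A\subset\R^2$ be a smooth bounded convex domain with positive curvature. Let $K_\tau$ be twice the adjoint double layer operator, that is, the operator on $\G$ with kernel $\frac i2\partial_{\nu(x)}H^{(1)}_0(\tau|x-x'|)$. Then, for every $\tau_0>0$,
\[
\sup_{\tau\ge\tau_0}\|K_\tau\|_{L^2(\G)\to L^2(\G)}<\infty .
\]
\end{thm}

\begin{thm}[Ingham \cite{I}]\label{TIng}
Let the real numbers $\tau_j$ have mutual distances at least $\pi$. For finitely many vectors $c_j$ of a Hilbert space and every interval $I$ of length $4$,
\[
\int_I\Big\|\sum_je^{i\tau_jt}c_j\Big\|^2dt\asymp\sum_j\|c_j\|^2,
\]
with absolute constants.
\end{thm}

Finally, on the compact manifold $\G$ the operators $P_r=e^{r^2\Delta_\G}$ are contractions of every $L^b(\G)$. The Gaussian bounds for the heat kernel and its gradient give, for $0<r\le1$,
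\begin{equation}\label{heat}
\|P_r\ph\|_{L^\infty}\lesssim r^{-(n-1)/2}\|\ph\|_{L^2},\qquad
\|r\nabla_\G P_r\ph\|_{L^b}\lesssim\|P_{r/2}\ph\|_{L^b}.
\end{equation}

\end{document}
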